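# Quantum Phase Estimation with Doubly Logarithmically Many Evolution Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each distinct evolution time in single-ancilla phase estimation requires its own circuit. Yi, Zhou and Takahashi showed by compressed sensing that $O(S\log^2 S\,\mathrm{polylog}\,N)$ integer times suffice to resolve $S$ frequencies at scale $1/N$ at the Heisenberg limit, provided that the frequencies lie near a common shifted grid. All other guarantees known to us also use at least order $\log N$ times. We show that for exactly sparse signals the optimal number is $\Theta(S\log\log N)$ as $N\to\infty$. Our algorithm is non-adaptive, uses integer times, needs no grid assumption, and has total runtime linear in $N$ with no logarithmic factor. The lower bound holds even for adaptive algorithms with real times. We also determine the trade-off between the number of times and the total runtime, and the number of additional times that a residual component forces on non-adaptive algorithms.

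## 1 Introduction

Quantum phase estimation (QPE) asks for the eigenphases of a unitary $U$ that carry significant weight in a given state. On early fault-tolerant hardware, the preferred circuit is the Hadamard test, which uses one ancilla and one controlled power $U^t$. An algorithm built on it should meet the following requirements.

- It tolerates several dominant eigenvalues and a residual component.
- Its total runtime $T_{\rm total}$ is inversely proportional to the accuracy $\epsilon$ (the Heisenberg limit).
- Its maximal runtime satisfies $T_{\max}\epsilon\ll1$ when the residual is small.
- Its set $\mathcal T$ of distinct evolution times is small, consists of integers, and is fixed in advance.

Yi, Zhou and Takahashi [1] drew attention to the last requirement. They consider $S=O(\log^2N)$ dominant frequencies with gap $1/N$ and weights at least $p$. They assume that the residual, and the part of the signal lying off a shifted Fourier grid, have size $O(\sigma)$ with $\sigma\ll p/S$. Their main theorem gives accuracy $O(\sigma/(pN))$ with
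$$|\mathcal T|=O(S\log^2S\,\mathrm{polylog}\,N),\qquad T_{\max}=O(N),\qquad T_{\rm total}=O(\sigma^{-2}N\,\mathrm{polylog}\,N).$$
Other methods [2–4] need no grid and use order $\log N$ times. This looks like a natural barrier, since a frequency has $\log N$ unknown bits. We show that the true answer is exponentially smaller when the residual is small.

**Theorem 1 (Informal).** *Suppose that the signal has $S$ dominant frequencies with gap $1/N$ and weights at least $p$, and residual weight $\eta\le\sigma\ll p$. A non-adaptive algorithm with integer times attains*
$$|\mathcal T|=O\Big(S\log\log N+S\log^2(2S)\frac{\log N}{\log(p/\eta)}\Big),\quad T_{\max}=O(N),\quad \epsilon=O\Big(\frac{\sigma}{pN}\Big),$$
*up to an additive term in $|\mathcal T|$ that is independent of $N$. Its total runtime is linear in $N$. Conversely, every algorithm with $T_{\rm total}\le N\,\mathrm{polylog}\,N$ needs $\Omega(S\log\log N)$ times, and every non-adaptive algorithm needs $\Omega(S\log N/\log(Sp/\eta))$ times.*

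Section 2 sets up the problem, reviews earlier work and explains the idea. Section 3 gives the algorithm and the formal statements. Section 4 compares them with earlier guarantees, and Section 5 lists open questions. All proofs are in the appendices.

## 2 Main idea

### 2.1 Setup

Write $e(x)=e^{-2\pi{\rm i}x}$, and let $\|x\|$ be the distance from $x$ to the nearest integer. Distances between frequencies are measured with $\|\cdot\|$. The symbol $\log$ denotes the base-2 logarithm.

For $U=e^{-{\rm i}H\tau}$, an energy $E$ corresponds to the frequency $f=E\tau/2\pi\in[0,1)$. The initial state $|\Phi\rangle$ defines a probability measure $\mu$ on the frequencies and the signal
$$y^0(t)=\langle\Phi|U^t|\Phi\rangle=\int e(ft)\,d\mu(f).$$
We assume that
$$\mu=\sum_{f\in\mathcal F}p_f\delta_f+\mu_{\rm res},\qquad 1\le|\mathcal F|\le S,\qquad p_f\ge p,\qquad \mu_{\rm res}\ge0\text{ has mass at most }\eta. \tag{1}$$
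The bounds $S,p,\eta$ are known, and we may assume $S\le1/p$. The signal is *gapped* if distinct points of $\mathcal F$ are at distance at least $1/N$. A set $\Theta$ *locates $\mathcal F$ within $r$* if every point of either set is within $r$ of a point of the other.

A Hadamard test at time $t$ returns $\pm1$ with mean $\operatorname{Re}y^0(t)$ or $\operatorname{Im}y^0(t)$, as we choose. A *shot* is one test of each kind. It gives a variable in $\{\pm1\pm{\rm i}\}$ with mean $y^0(t)$. Negative times are obtained by conjugation. The set $\mathcal T$ consists of the values $|t|$ used, $T_{\max}$ is its maximum, and $T_{\rm total}$ is the sum of $|t|$ over all tests.

| Notation | Meaning |
|---|---|
| $1/N$ | frequency resolution |
| $S,\ p,\ \eta$ | sparsity, minimal dominant weight, residual weight |
| $\sigma$ | noise tolerance |
| $\delta\le1/2$ | failure probability |
| $\Gamma$ | $\log(p/\eta)$, equal to $\infty$ if $\eta=0$ |
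| $L$ | $\log(2/(p\delta))$ |

### 2.2 Previous work

Robust phase estimation [5, 6] reaches the Heisenberg limit for one frequency with a geometric sequence of times, repeating the short circuits more often than the long ones. Dutkiewicz, Terhal and O'Brien [2] extended it to several frequencies without a residual. Li, Ni and Ying [3] allowed a residual, and handled integer times by using prime multipliers. Both extensions are adaptive and take order $\log N$ rounds.

Among non-adaptive methods, QMEGS [4] needs neither a grid nor a gap. Its guarantee uses order $(p-\eta)^{-2}\log(N/\delta)$ random times. Zhang and Ding [7] develop this filtering approach for several initial states. Castaldo and Corni [8] apply off-grid compressed sensing [9], with order $S\log S\log N$ times, and give numerical evidence of Heisenberg scaling. We know of no earlier lower bound on $|\mathcal T|$ under a runtime budget.

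We borrow several tools.

- Random dilation combined with a time shift is standard in sparse Fourier algorithms [10, 11] and in Prony-type methods [12].
- Our tests are regularized minimum-variance filters in the sense of Capon [13].
- Products of factors whose degrees are inverse distances appear in super-resolution [14].
- Doubly exponential schedules are familiar from batched bandits [15].
- Our lower bounds use the covering bound on mutual information [16] and the geometric superposition of codewords from [17].

### 2.3 QPE with few evolution times

Suppose that a single frequency is known to within $2^v/N$, so that $v$ bits are missing. A circuit of depth about $N2^{-v}$ can be repeated $2^{v/2}$ times at a cost far below $N$, and it then reveals a constant fraction of the missing bits. Hence $v$ decreases geometrically, and $O(\log\log N)$ depths suffice.

The difficulty is to do this for $S$ frequencies with $O(S)$ times per stage. A gap of $1/N$ does not prevent clusters at the coarser scales. On a cluster, inverting an arithmetic progression of samples may turn noise $\lambda$ into an error $\lambda^{\Theta(1/S)}$. Distant frequencies may also alias, and a non-adaptive schedule cannot react to this.

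We therefore test candidates $\theta$ instead of solving for the frequencies. We sample a progression with a large random step $a$, and a copy of it shifted by a smaller random integer $b$. The progression lets us apply a polynomial filter to $\mu$, and we may choose this filter after seeing the data. We ask two questions.

1. Does every filter normalized at $\theta$ let some weight through?
2. Does some such filter let through only frequencies $f$ with $bf\approx b\theta$ modulo 1?

If $\theta$ is very close to $\mathcal F$, the first answer is yes because $\mu$ is positive. The second answer is usually yes as well: distant frequencies can be cancelled, and nearby ones already satisfy $bf\approx b\theta$. Thus clusters never have to be resolved. If $\theta$ is far from $\mathcal F$, two positive answers require a coincidence modulo 1, whose probability is a power of the noise level. This is how repetitions are exchanged for distinct times.

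## 3 Main results

### 3.1 Algorithm

The data are collected in independent *blocks*.

**Algorithm 1 (One block).** *Input:* integers $n,a,b$, a tolerance $\lambda$ and a failure probability $\beta$.

1. Set $M=\lceil288\ln(256n/\beta)/(n\lambda^2)\rceil$.
2. For each $|k|<4n$ and $j\in\{0,1\}$, take $M$ fresh shots at time $ka+jb$. Call their average $y_{k,j}$.

A block uses fewer than $16n$ times and $O(n+\lambda^{-2}\log(n/\beta))$ tests.

A *filter* is a polynomial $q(x)=\sum_{k\ge0}q_ke(kx)$ with $q(0)=1$. The norms $\|q\|_1$ and $\|q\|_2$ refer to its coefficients. Put
$$G(q)=4n\|q\|_2^2,\qquad D_n(x)=\frac1n\sum_{k=0}^{n-1}e(kx),\qquad \phi=1-|D_n|^2.$$
For a candidate $\theta$ and $W(x)=\sum_{|k|<4n}W_ke(kx)$, define
$$\langle W\rangle_j=\sum_kW_k\,e(-(ka+jb)\theta)\,y_{k,j}.$$
Given $a$ and $b$, its mean is $\int W(a(f-\theta))\,e(jb(f-\theta))\,d\mu(f)$. We use three Hermitian forms in $q$:
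$$\begin{aligned}
\tilde P(q)&=\operatorname{Re}\langle|q|^2\rangle_0+2\lambda G(q),\\
\tilde V(q)&=\tfrac12\operatorname{Re}\big(\langle|q|^2\rangle_0-\langle|q|^2\rangle_1\big)+2\lambda G(q),\\
\tilde Q(q)&=\operatorname{Re}\langle|q|^2\phi\rangle_0+2\lambda G(q).
\end{aligned}$$
The two questions of Section 2.3 become the following tests, where $\kappa$ is a parameter.

- **(P)** $\tilde P(q)\ge p/4$ for every filter of degree less than $4n$.
- **(V)** $\tilde V(q)\le p\kappa^2/2$ for some filter of degree less than $2n$.

Each test minimizes a form under one linear constraint, which takes $O(n^3)$ operations. If the form is not positive definite, the block may answer arbitrarily.

We now fix the schedule. Let $\mathcal R(A,z)$ be the set of integers in $(A,2A]$ with no prime factor at most $z$. Let $n_S=\lceil C_3S\log^2(2S)\rceil$ and $v_k=(3/4)^k\log N$. Let $J$ be the number of $k\ge1$ with $v_k\ge v_*:=C_*\log(L/p)$. For $0\le k\le J$, set
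$$r_k=2^{v_k}/N,\qquad w_k=\min\{\gamma v_k,\Gamma/5\},\qquad\kappa_k=2^{-w_k}.$$
The absolute constants $C_3,\gamma,C_*$, and $C_{**}$ below, are chosen in Appendix B.

Stages $1,\dots,J$ are *coarse*. A coarse stage is *short* if $w_k\ge C_*SL$ and *long* otherwise. Stage $J+1$ is the *fine* stage, with $r_{J+1}=10^{-4}/N$. Let $m=1$ for gapped signals, and $m=\lceil\log(4/p)\rceil$ if no gap is assumed.

| Stage | $n$ | $z$ | $\lambda$ | $A$ | $\beta$ | Number $R$ of blocks |
|---|---|---|---|---|---|---|
| short | $S$ | $\kappa_k^{-1/(2S)}$ | $p\kappa_k^4$ | $1/(r_k\lambda)$ | $\kappa_k$ | $\lceil16v_k/w_k\rceil$ |
| long | $n_S$ | $n_S$ | $p\kappa_k^4$ | $1/(r_k\lambda)$ | $\kappa_k$ | $\lceil\max\{16v_k/w_k,C_*L\}\rceil$ |
| fine | $\max\{n_S,m\}$ | $n_S$ | $p/200$ | $4m/(nr_{J+1})$ | $1/200$ | $\lceil C_{**}L\rceil$ |
| refinement | $n_S$ | $n_S$ | $2\sigma$ | $4N/n$ | $1/200$ | $\lceil C_{**}L\rceil$ |

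In every block, $a$ is uniform on $\mathcal R(A,z)$. In a coarse block, $b$ is independent of $a$ and uniform on $\mathcal R(1/r_k,1/\kappa_k)$. In all other blocks, $b=0$. The *grid* of stage $k$ consists of $\lceil1/g_k\rceil$ equally spaced points, where $g_k=\sqrt{\lambda/p}/(60nA)$. A coarse block *accepts* $\theta$ if (P) and (V) hold with $\kappa=\kappa_k$. A fine block accepts $\theta$ if (P) holds.

**Algorithm 2 (Location).**

1. Draw all blocks and run Algorithm 1 on each. Set $\Theta_0=\{0\}$.
2. For $k=1,\dots,J+1$, consider the grid points of stage $k$ within $2r_{k-1}$ of $\Theta_{k-1}$. Let $\Theta_k$ consist of those accepted by more than half of the blocks of that stage.
3. Output $\Theta_{J+1}$.

**Algorithm 3 (Refinement, for gapped signals).** Put $r=r_{J+1}$. Take a maximal subset of $\Theta_{J+1}$ whose pairwise distances exceed $2r$. For each point $\theta_0$ of this subset, do the following.

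1. In each refinement block, minimize $\tilde Q(q)$ jointly over filters $q$ of degree less than $2n$ and points $\theta\in\theta_0+\sqrt\sigma\,r\,\mathbb Z$ with $|\theta-\theta_0|\le r$.
2. At the minimizer, compute
$$\zeta=\big\langle|q(x)|^2e(nx)\big\rangle_0,\qquad \hat f=\theta-\frac{\arg\zeta}{2\pi na},\qquad \hat p=\frac{|\zeta|}{|q(a(\hat f-\theta))|^2}.$$
3. Output the medians of $\hat f$ and of $\hat p$ over the blocks.

No evolution time or shot count depends on a measurement outcome.

### 3.2 Statement of the main theorem

All implied constants in the following statements are absolute.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Assume (1) with $\eta\le cp$, and let $N\ge(2S)^C$. Then the schedule above satisfies*
$$|\mathcal T|=O\Big(S\log\log N+S\log^2(2S)\,\frac{\log N}{\Gamma}+S\log^2(2S)\,L^2\Big). \tag{2}$$
*If $\Gamma\ge CSL$, the factor $\log^2(2S)$ in the second term can be dropped. Moreover:*

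*(a) Let the signal be gapped, and let $\sigma>0$ satisfy $\eta\le\sigma\le cp$. With probability at least $1-\delta$, Algorithms 2 and 3 output exactly one pair $(\hat f,\hat p_f)$ for each $f\in\mathcal F$, and*
$$\|\hat f-f\|=O\Big(\frac{\sigma}{p_fN}\Big),\qquad|\hat p_f-p_f|=O(\sigma).$$
*The runtimes are $T_{\max}=O(N)$ and $T_{\rm total}=O(N\sigma^{-2}L\log(2S))$.*

*(b) Without any gap, Algorithm 2 locates $\mathcal F$ within $1/N$ with probability at least $1-\delta$. The runtimes are $T_{\max}=O(N\log(2/p))$ and $T_{\rm total}=O(Np^{-2}L^3)$.*

*On the success event, the classical post-processing takes $\sqrt N\,\mathrm{poly}(\sigma^{-1},\log(N/\delta))$ arithmetic operations, where $\sigma=cp$ in case (b).*

With $\epsilon=\sigma/(pN)$, part (a) gives $T_{\max}\epsilon=O(\sigma/p)$, and $T_{\rm total}\,\epsilon$ is bounded independently of $N$. The proof is in Appendix B.

The next theorem shows that neither $N$-dependent term in (2) can be removed.

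**Theorem 3.** *Let $S\ge2$, $p\le1/(2S)$ and $N\ge100S$. Consider a randomized algorithm that makes a bounded number of Hadamard tests at arbitrary real times. Suppose that, for every gapped signal satisfying (1), it locates $\mathcal F$ within $1/N$ with probability at least $2/3$.*

*(a) Suppose that $T_{\rm total}\le KN$ always holds, where $K\ge1$. Then, even if $\eta=0$ and the algorithm is adaptive, some signal forces*
$$\mathbb E|\mathcal T|\ge\frac S{336}\ln\frac{\log(N/(3S))}{\log(30K)}.$$

*(b) Suppose that $0<\eta\le p/2$ and the algorithm is non-adaptive. Then, whatever its runtime,*
$$\mathbb E|\mathcal T|=\Omega\Big(\frac{S\log(N/S)}{\log(Sp/\eta)}\Big).$$

For exactly sparse signals we obtain the trade-off up to absolute constants.

**Corollary 4.** *Let $\eta=0$, $S\ge2$, $p\le1/(2S)$, $\delta=1/3$ and $2^{CSL}\le K\le\sqrt N$. The least number of distinct times needed to locate $\mathcal F$ within $1/N$ with $T_{\rm total}\le KN$ is*
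$$\Theta\Big(S\log\frac{\log N}{\log K}\Big).$$
*This holds with or without adaptivity, with or without the gap, and for integer or real times.*

Theorem 3 and Corollary 4 are proved in Appendix C.

## 4 Comparison with previous algorithms

The table shows how the proved bounds depend on $N$ and $\eta$, for fixed $S,p,\delta$ and $\eta\le cp$.

| Method | Distinct times | $T_{\rm total}$ | Non-adaptive | Grid-free |
|---|---|---|---|---|
| Compressed sensing [1] | $\mathrm{polylog}\,N$ | $N\,\mathrm{polylog}\,N$ | yes | no |
| Dutkiewicz et al. [2], $\eta=0$ | $\log N$ | $N$ | no | yes |
| Li, Ni and Ying [3] | $\log N$ | $N\log\log N$ | no | yes |
| QMEGS [4] | $\log N$ | $N\log N$ | yes | yes |
| Theorem 2 | $\log\log N+\log N/\Gamma$ | $N$ | yes | yes |

The hypotheses of [1, Theorem 2], with the gap measured on the circle, imply those of Theorem 2(a) for large $N$. The energy error has the same order. We drop the grid assumption, relax $\sigma\ll p/S$ to $\sigma\le cp$, and allow $S$ to be a small power of $N$. The dependence of the classical cost on $N$ falls from nearly linear to nearly $\sqrt N$. The grid shift and the on-grid vector estimated in [1] have no counterpart here.

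The saving in $|\mathcal T|$ over order $\log N$ is unbounded whenever $\eta/p\to0$. It is exponential when $\eta\le pN^{-1/\log\log N}$. For a fixed positive ratio $\eta/p$, order $\log N$ times remain necessary for non-adaptive algorithms, by Theorem 3(b). In one respect [3, 4] are more general: they require only $\eta<p$.

## 5 Discussions

A Heisenberg-limited budget leaves room to measure short circuits very precisely. Using this precision reduces the number of circuits to order $S\log\log N$ for exactly sparse signals, and no algorithm based on Hadamard tests does better. Our results are asymptotic. We have not optimized the constants or run numerical experiments.

Three questions remain open.

- Can the factor $\log^2(2S)$ in the residual term be removed when $\Gamma$ is small?
- Can the same number of times be combined with classical cost $\mathrm{poly}(S,\log N)$?
- Does Theorem 3(b) hold for adaptive algorithms?

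## References

1. C. Yi, C. Zhou, J. Takahashi. Quantum phase estimation by compressed sensing. arXiv:2306.07008.
2. A. Dutkiewicz, B. M. Terhal, T. E. O'Brien. Heisenberg-limited quantum phase estimation of multiple eigenvalues with few control qubits. *Quantum* 6, 830 (2022).
3. H. Li, H. Ni, L. Ying. Adaptive low-depth quantum algorithms for robust multiple-phase estimation. *Phys. Rev. A* 108, 062408 (2023).
4. Z. Ding, H. Li, L. Lin, H. Ni, L. Ying, R. Zhang. Quantum Multiple Eigenvalue Gaussian filtered Search. *Quantum* 8, 1487 (2024).
5. B. L. Higgins et al. Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements. *New J. Phys.* 11, 073023 (2009).
6. S. Kimmel, G. H. Low, T. J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* 92, 062315 (2015).
7. L. Zhang, Z. Ding. Quantum spectral estimation with multiple initial states: improved error and cost scaling. arXiv:2610.20482.
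8. D. Castaldo, S. Corni. Heisenberg limited multiple eigenvalue estimation via off-the-grid compressed sensing. arXiv:2507.12438.
9. G. Tang, B. N. Bhaskar, P. Shah, B. Recht. Compressed sensing off the grid. *IEEE Trans. Inf. Theory* 59, 7465 (2013).
10. H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. STOC (2012).
11. E. Price, Z. Song. A robust sparse Fourier transform in the continuous setting. FOCS (2015).
12. M. Briani, A. Cuyt, W.-s. Lee. A hybrid Fourier–Prony method. arXiv:1706.04520.
13. J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE* 57, 1408 (1969).
14. W. Li, W. Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. *Appl. Comput. Harmon. Anal.* 51 (2021).
15. V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.* 44 (2016).
16. Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27 (1999).
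17. K. Do Ba, P. Indyk, E. Price, D. P. Woodruff. Lower bounds for sparse recovery. SODA (2010).
18. H. Halberstam, H.-E. Richert. *Sieve Methods*. Academic Press (1974).
19. H. L. Montgomery, R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.* 8 (1974).
20. A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. STOC (2015).

## Appendix A. Standard results

**Theorem 5** (Fundamental lemma of the sieve, with Mertens' estimate [18]). *There are absolute constants $u_0\ge1$ and $c_1>0$ such that $|\mathcal R(A,z)|\ge c_1A/\log z$ whenever $z\ge2$ and $A\ge z^{u_0}$.*

**Theorem 6** (Large sieve [19, 20]). *If the points $x_i$ are $\Delta$-separated modulo 1, then the matrix $F=(e(kx_i))_{i,\,0\le k<n}$ satisfies $FF^\dagger\succeq(n-1-\Delta^{-1})I$.*

We also use Bernstein's inequality $\|Z'\|_\infty\le2\pi d\,\|Z\|_\infty$ for trigonometric polynomials of degree at most $d$. For filters of degree less than $4n$, we use the following elementary bounds without comment:
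$$|q(x)|^2\le\|q\|_1^2\le G(q),\qquad|q(x)-q(x')|\le2\pi\deg(q)\,\|q\|_1\|x-x'\|,$$
$$\|qq'\|_2\le\|q\|_2\|q'\|_1,\qquad|D_n(x)|\le\frac1{2n\|x\|},\qquad0\le\phi(x)\le\min\{1,(\pi nx)^2\}.$$
Finally, if $R$ independent events each have probability at most $\beta$, then at least half of them occur with probability at most $(4\beta)^{R/2}$.

## Appendix B. Proof of Theorem 2

Take $C_3$ from Lemma 6 and set $\gamma=\min\{1/26,1/(3u_0)\}$. Then choose $C_*$, $C_{**}$, $C$ and $1/c$ sufficiently large, in this order. For $1\le k\le J$, every $w_k$ then exceeds any prescribed absolute constant. Every block satisfies $\eta\le\lambda/2$; for coarse blocks this follows from $\eta\le p\kappa_k^5$.

Theorem 5 applies to all our draws. Indeed, the coarse stages have $A\ge1/r_k\ge N^{1/4}\ge\max\{\kappa_k^{-u_0},n_S^{u_0}\}$, and the other stages have $A\ge4N/n_S\ge n_S^{u_0}$. Note also that $n\log(2n)=O(p^{-2})$ in every stage and that $S/\delta\le2^L$. The proof uses Lemmas 2–4, stated in Section B.1.

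**Induction over the stages.** Let $\mathcal C_k$ be the deterministic set of grid points of stage $k$ within $3r_{k-1}$ of $\mathcal F$. Since $g_k\le r_k\le r_{k-1}$, we have $|\mathcal C_k|\le13Sr_{k-1}/g_k$. Call stage $k$ *successful* if its majority vote

- accepts a fixed nearest grid point of each $f\in\mathcal F$, and
- rejects every point of $\mathcal C_k$ at distance at least $r_k$ from $\mathcal F$.

Suppose that $\Theta_{k-1}$ locates $\mathcal F$ within $r_{k-1}$. This holds for $k=1$ because $r_0=1$. Then the points examined at stage $k$ lie in $\mathcal C_k$ and include those nearest grid points. So, if stage $k$ is successful, $\Theta_k$ locates $\mathcal F$ within $r_k$.

**Failure probability.** In a coarse stage, $g_k=p\kappa_k^6r_k/(60n)$, $r_{k-1}/r_k=2^{v_k/3}$ and $\kappa_k^{-6}\le2^{v_k/4}$. Since $v_k\ge v_*$,
$$|\mathcal C_k|=O(p^{-4}2^{7v_k/12})\le2^{v_k}. \tag{3}$$
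By Lemma 2(b), the vote accepts some distant point with probability at most
$$2^{v_k}(4\sqrt{\kappa_k})^{R/2}\le2^{v_k-w_kR/8}\le2^{-w_kR/16}.$$
By Lemma 2(a), it rejects one of the nearest grid points with probability at most $S4^{-R}$ in a long stage, and at most $Sz^{-R/4}\le S2^{-2v_k/S}$ in a short stage. Hence a long stage fails with probability at most $2S4^{-R}$, and a short stage with probability at most $2S2^{-v_k/S}$.

Over the short stages, the numbers $v_k/S$ form a geometric progression of ratio $4/3$ and are at least $C_*L$. These stages contribute at most $4S2^{-C_*L}$.

Call a long stage *padded* if $16v_k/w_k<C_*L$. Such a stage has $v_k<C_*^2SL^2$, so there are $J_0=O(L+\log C_*)$ of them. In an unpadded long stage, $v_k/w_k>1/\gamma$ and hence $w_k=\Gamma/5$. Over those stages, the numbers $16v_k/w_k\ge C_*L$ again form a geometric progression. The long stages therefore contribute at most $2S(J_0+2)4^{-C_*L}$. For large $C_*$, all coarse stages succeed except with probability $\delta/3$.

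In the fine stage, $v_J<\frac43v_*$ gives
$$|\mathcal C_{J+1}|=O(Sm2^{v_J})=\mathrm{poly}(L/p)=2^{O(L)}. \tag{4}$$
By Lemma 3, this stage fails with probability at most $|\mathcal C_{J+1}|4^{-R}\le\delta/3$. This proves the location claim in (b).

For a gapped signal, the points of $\Theta_{J+1}$ near the same $f$ are within $2r_{J+1}$ of each other, while points near different frequencies are farther apart. So Algorithm 3 selects exactly one $\theta_0$ for each $f$. By Lemma 4, all the medians have the stated accuracy except with probability $S4^{-R}\le\delta/3$.

**Number of times.** We have $v_k/w_k\le1/\gamma+5v_k/\Gamma$, $\sum_{k\ge1}v_k\le3\log N$ and $J=O(\log\log N)$. The contributions to $|\mathcal T|$ are:

- $O(S\log\log N+S\log N/\Gamma)$ from the short stages;
- $O(n_SL^2)$ from the padded stages, the fine stage and the refinement;
- $O(n_S\log N/\Gamma)$ from the unpadded long stages, which exist only if $\Gamma<5C_*SL$.

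This proves (2) and the sentence following it.

**Runtimes.** A coarse block uses times at most $10nA$ and makes $O(\lambda^{-2}\log(n/\kappa_k))$ tests. Its cost is
$$O\big(n\lambda^{-3}r_k^{-1}\log(n/\kappa_k)\big)=O(p^{-5}\kappa_k^{-13}r_k^{-1})=O(Np^{-5}2^{-v_k/2}).$$
Since $R\le v_k+C_*L+1$, all coarse stages together cost
$$O(C_*Lp^{-5}2^{-v_*/4})\,N\le N \tag{5}$$
for large $C_*$.

The fine stage has $O(L)$ blocks, each making $O(p^{-2}\log n)$ tests at times $O(mN)$. The refinement has $O(L)$ blocks, each making $O(\sigma^{-2}\log(2S))$ tests at times $O(N)$. This gives the stated bounds on $T_{\max}$ and $T_{\rm total}$.

By (3) and (4), each stage examines at most $N^{7/16}\mathrm{poly}(L/p)$ points on the success event. The refinement examines $O(S\sigma^{-1/2})$ points. This gives the classical cost. ∎

### B.1 Auxiliary lemmas

For a block and a candidate $\theta$, write $x_f=a(f-\theta)$ and
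$$P(q)=\sum_{f\in\mathcal F}p_f|q(x_f)|^2,\qquad V(q)=\sum_{f\in\mathcal F}p_f|q(x_f)|^2\sin^2(\pi b(f-\theta)),\qquad Q(q)=\sum_{f\in\mathcal F}p_f|q(x_f)|^2\phi(x_f).$$

**Lemma 1.** *Given $a$ and $b$, a block is* accurate *with probability at least $1-\beta$. This means that*
$$\Big|\langle W\rangle_j-\sum_{f\in\mathcal F}p_fW(x_f)\,e(jb(f-\theta))\Big|\le\lambda G(q)$$
*for all $\theta$ and $j$, all filters $q$ of degree less than $4n$, and all $W$ of degree less than $4n$ with $|W|\le|q|^2$ pointwise.*

In an accurate block, therefore,
$$X(q)+\lambda G(q)\le\tilde X(q)\le X(q)+3\lambda G(q)\qquad\text{for }X\in\{P,V,Q\}, \tag{6}$$
and the three forms are positive definite.

**Lemma 2 (Coarse blocks).** *Fix $\theta$ and consider a block of coarse stage $k$.*

*(a) If $\theta$ is within $g_k$ of $\mathcal F$, the block rejects it with probability at most $1/64$ in a long stage, and at most $z^{-1/2}/4$ in a short stage.*

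*(b) If $\theta$ is at distance at least $r_k$ from $\mathcal F$, the block accepts it with probability at most $\sqrt{\kappa_k}$.*

**Lemma 3 (Fine blocks).** *Fix $\theta$. If $\theta$ is within $g_{J+1}$ of $\mathcal F$, a fine block rejects it with probability at most $1/64$. If $\theta$ is at distance at least $r_{J+1}$ from $\mathcal F$, a fine block accepts it with probability at most $1/64$.*

**Lemma 4 (Refinement blocks).** *Let the signal be gapped and fix $f\in\mathcal F$. With probability at least $63/64$, a refinement block gives $\|\hat f-f\|=O(\sigma/(p_fN))$ and $|\hat p-p_f|=O(\sigma)$, simultaneously for all $\theta_0$ within $r_{J+1}$ of $f$.*

### B.2 Proof of Lemma 1

Let $Z_j(x)=\sum_{|k|<4n}\big(y_{k,j}-y^0(ka+jb)\big)e(-kx)$. For fixed $x$, this is a sum of fewer than $8nM$ independent centered variables of modulus at most $3/M$. Hoeffding's inequality, applied to the real and imaginary parts, gives
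$$\Pr[|Z_j(x)|>n\lambda]\le4e^{-nM\lambda^2/288}.$$
Take a union bound over $j\in\{0,1\}$ and $32n$ equally spaced points. By Bernstein's inequality, $\|Z_j\|_\infty$ is at most twice the maximum over these points. Hence, with probability at least $1-\beta$, we have $\|Z_j\|_\infty\le2n\lambda$ for both $j$.

On this event, the deviation of $\langle W\rangle_j$ from its mean has modulus
$$\Big|\int_0^1W(x-a\theta)Z_j(x)\,dx\Big|\le2n\lambda\|q\|_2^2=\tfrac12\lambda G(q).$$
The residual contributes at most $\eta\sup|q|^2\le\frac12\lambda G(q)$ to the mean. ∎

### B.3 Proof of Lemma 2

We drop the index $k$.

(a) We first show that an accurate block satisfies (P). Let $\|f-\theta\|\le g$, and let $q$ be a filter of degree less than $4n$. If $\lambda G(q)\ge p/4$, then (6) gives $\tilde P(q)\ge p/4$. Otherwise,
$$|q(x_f)-1|\le8\pi n\cdot2Ag\cdot\tfrac12\sqrt{p/\lambda}=\frac{8\pi}{60}<\frac12,$$
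so $\tilde P(q)\ge p|q(x_f)|^2\ge p/4$.

For (V), let $\mathcal F'=\{f\in\mathcal F:\|f-\theta\|\ge1/(8A)\}$. We find a filter $q_1$ of degree at most $n$, with $\|q_1\|_1^2\le1/\kappa$, that vanishes at $x_f$ for all $f\in\mathcal F'$.

In a long stage, Lemma 6 provides $q_1$ except with probability $1/100$. In a short stage, Lemma 5 gives $\|x_f\|>1/z$ for all $f\in\mathcal F'$, except with probability $C_1S(\log z)/z$. We then take
$$q_1(x)=\prod_{f\in\mathcal F'}\frac{e(x)-e(x_f)}{1-e(x_f)}.$$
Since $|1-e(x)|\ge4\|x\|$, this filter has $\|q_1\|_1^2\le z^{2S}=1/\kappa$.

The filter $q=q_1D_n$ has degree less than $2n$, and satisfies $|q|^2\le1/\kappa$ and $G(q)\le4/\kappa$. For $f\in\mathcal F\setminus\mathcal F'$, we have $|\sin\pi b(f-\theta)|\le2\pi/(8Ar)\le\lambda$. By (6),
$$\tilde V(q)\le\lambda^2/\kappa+12\lambda/\kappa\le13p\kappa^3\le p\kappa^2/2.$$
Adding the probability $\kappa$ that the block is inaccurate gives the stated bounds. In the short case we use $\kappa\le z^{-2}$ and $z\ge2^{C_*L/2}\ge(4S)^{C_*/2}$.

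(b) Let $\mathcal G=\{f\in\mathcal F:\|b(f-\theta)\|\le\kappa\}$. Lemma 5, applied to $b$, gives $\mathbb E|\mathcal G|\le C_1S\kappa\log(1/\kappa)$. We claim that, except with probability $C_1\kappa\log^2(1/\kappa)$, some filter $q_1$ of degree less than $n$, with $\|q_1\|_1=1$, vanishes at $x_f$ for all $f\in\mathcal G$.

In a long stage, condition on $b$ and apply Lemma 6. The failure probability is at most $\mathbb E|\mathcal G|/(100S)$. In a short stage, $S\le\log(1/\kappa)$, so $\mathcal G$ is empty with the claimed probability, and we take $q_1=1$.

Suppose that $q_1$ exists, the block is accurate, and $q$ witnesses (V). Outside $\mathcal G$ we have $\sin^2(\pi b(f-\theta))\ge4\kappa^2$. Hence $P(qq_1)\le V(q)/(4\kappa^2)$. Also $G(qq_1)\le G(q)$. By (6),
$$\tilde P(qq_1)\le\frac{V(q)}{4\kappa^2}+3\lambda G(q)\le\frac{\tilde V(q)}{4\kappa^2}\le\frac p8,$$
so (P) fails. The block therefore accepts with probability at most $\kappa+C_1\kappa\log^2(1/\kappa)\le\sqrt\kappa$. ∎

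### B.4 Proof of Lemma 3

The first claim follows from the first paragraph of the proof of Lemma 2(a), which applies unchanged.

Now let $\theta$ be at distance at least $r=r_{J+1}$ from $\mathcal F$. Since $1/100+1/200<1/64$, it suffices to find, with probability $0.99$, a filter that violates (P) whenever the block is accurate.

In the gapped case, $\mathcal F\cup\{\theta\}$ is $r$-separated. Lemma 7 gives $q$ with $P(q)=0$ and $G(q)\le8$. Then $\tilde P(q)\le24\lambda<p/4$.

In the gapless case, let $q_1$ be the filter of Lemma 6 for the frequencies with $\|f-\theta\|\ge1/(8A)$. Put $d=\lfloor n/m\rfloor\ge n/(2m)$ and $q=q_1D_nD_d^{\,m}$. This filter has degree less than $3n$ and $G(q)\le4$. Each remaining frequency has $\|x_f\|=a\|f-\theta\|\ge4m/n$, so $|D_d(x_f)|\le1/4$. Hence $P(q)\le16^{-m}\le p/16$, and $\tilde P(q)\le p/16+12\lambda<p/4$. ∎

### B.5 Proof of Lemma 4

Apply Lemma 7 to $X=\{f'-f:f'\in\mathcal F\setminus\{f\}\}$ with separation $1/N$, and call the resulting filter $q^*$. With probability at least $63/64$, the conclusion of that lemma holds and the block is accurate. We work on this event.

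Every $\theta$ examined is within $2r_{J+1}$ of $f$. Write $\xi=a(f-\theta)$, using the small real representative of $f-\theta$. Since $4N<na\le8N$, we have $n|\xi|\le0.0016$. A filter of degree less than $2n$ with $G(q)\le97$ satisfies
$$|q(x)-q(x')|\le125\,n|x-x'|,\qquad\text{and hence}\qquad|q(\pm\xi)-1|\le0.2. \tag{7}$$

One of the examined points has $\|f-\theta\|\le\sqrt\sigma\,r_{J+1}$. At that point, take $q(x)=q^*(x-\xi)/q^*(-\xi)$. This filter vanishes at $x_{f'}$ for all $f'\ne f$. It has $G(q)\le32$ and $Q(q)\le4(\pi n\xi)^2\le\lambda$. By (6), the minimum of $\tilde Q$ is at most $97\lambda$.

The minimizer $(\theta,q)$ therefore satisfies $G(q)\le97$ and $Q(q)\le97\lambda$. For $f'\ne f$ we have $\|x_{f'}\|\ge1/n-|\xi|\ge3/(4n)$, so $\phi(x_{f'})\ge1/2$. It follows that $\sum_{f'\neq f}p_{f'}|q(x_{f'})|^2\le194\lambda$. Lemma 1 now gives
$$\big|\zeta-p_f|q(\xi)|^2e(n\xi)\big|\le291\lambda.$$
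Since $|q(\xi)|\ge0.8$ and $\lambda=2\sigma\le2cp_f$, we obtain
$$\arg\zeta=-2\pi n\xi+O(\sigma/p_f),\qquad|\zeta|=p_f|q(\xi)|^2+O(\sigma).$$
The first relation gives $na\|\hat f-f\|=O(\sigma/p_f)$. By (7), $q(a(\hat f-\theta))=q(\xi)+O(\sigma/p_f)$. The second relation then gives $\hat p=p_f+O(\sigma)$. ∎

## Appendix C. Proof of Theorem 3 and Corollary 4

Put $s=S-1$ and $\ell=\lfloor\log(N/(3S))\rfloor\ge5$. Let $X=(X_1,\dots,X_s)$ be uniform on $\{0,\dots,2^\ell-1\}^s$, and set
$$f_0=0,\qquad f_i=\frac{3(i2^\ell+X_i)}N\quad(1\le i\le s),\qquad\nu_X=p\sum_{i=1}^s\delta_{f_i}.$$
All possible values of these frequencies are $3/N$-separated on the circle. Hence any set that locates $\{f_0,\dots,f_s\}$ within $1/N$ determines $X$. Let $\Pi$ be the transcript of the algorithm, including its random choices. Information is measured in bits.

### C.1 Proof of Theorem 3(a)

Take $\mu=(1-sp)\delta_0+\nu_X$, and let $v_{\min}=\lceil\log(15K)\rceil\ge4$. If $v_{\min}>\ell$, the claimed bound is not positive and there is nothing to prove. For $v_{\min}\le v\le\ell$, let $X^{(v)}$ be $X$ with the last $v$ bits of each coordinate deleted. Fano's inequality gives
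$$I(X;\Pi\mid X^{(v)})\ge\tfrac23sv-1\ge sv/3. \tag{8}$$
We bound this information from above, circuit by circuit, and then sum over the scales $v$.

**Step 1: the range of one circuit.** A circuit is a time $t>0$ together with the choice of real or imaginary part. Write $t=KN2^{-u}$. If the circuit is used, then $u\ge0$ and it is run at most $2^u$ times. Its two outcome probabilities have the form
$$\cos^2\alpha=\sum_ip_{f_i}\cos^2(\pi f_it+\varphi),\qquad\sin^2\alpha=\sum_ip_{f_i}\sin^2(\pi f_it+\varphi),$$
with $\alpha\in[0,\pi/2]$ and $\varphi\in\{0,\pi/4\}$.

Suppose that each $f_i$ moves by at most $\Delta$. By the triangle inequality in the weighted $\ell_2$ norm, the unit vector $(\cos\alpha,\sin\alpha)$ moves by at most $\pi t\Delta$. So $\alpha$ moves by at most $\pi^2t\Delta/2$. Given $X^{(v)}$, we may take $\Delta=3\cdot2^v/N$. Thus $\alpha$ lies in a known interval of length at most
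$$\min\{2,\,15K2^{v-u}\}\le\min\{2,\,2^{2v-u}\}.$$
Choose an $h$-net of this interval, with $h=2^{-u/2}$ and at most $1+\min\{2^{1+u/2},2^{2v-u/2}\}$ points. The logarithm of its size is at most $2+\frac u2\mathbf 1[v>u/4]$.

**Step 2: approximating one outcome.** To a net point $\alpha_0$, attach the Bernoulli parameter $\rho=(\sin^2\alpha_0+h^2)/(1+2h^2)$. Let $|\alpha-\alpha_0|\le h$ and $d=\min\{\sin\alpha_0,\cos\alpha_0\}$. Since $h\le1$,
$$|\sin^2\alpha-\rho|\le2h(d+h),\qquad\rho(1-\rho)\ge(d^2+h^2)/6.$$
The $\chi^2$-divergence of $\mathrm{Bernoulli}(\sin^2\alpha)$ from $\mathrm{Bernoulli}(\rho)$ is therefore at most $48h^2$. The relative entropy is at most $70h^2$ bits.

**Step 3: a reference law.** Given $X^{(v)}$, define a law $\mathbb Q$ on transcripts by running the algorithm against the following simulator. When a circuit is first used, the simulator draws a uniform point of its net. It answers all runs of that circuit independently with the attached Bernoulli law.

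Let $\mathbb P_X$ be the true law of the transcript. For each circuit, keep only the term of the mixture in which the net point nearest to the true $\alpha$ is drawn. This gives
$$\log\frac{d\mathbb P_X}{d\mathbb Q}(\Pi)\le\sum_{\text{circuits used}}\log|\text{net}|+\sum_{\text{runs}}\log\frac{\text{true probability of the outcome}}{\text{its probability at the nearest net point}}.$$
By Step 2, each term of the last sum has conditional expectation at most $70\cdot2^{-u}$ given the past. These conditional expectations add up to at most $70$ for each circuit used.

The law $\mathbb Q$ depends only on $X^{(v)}$, so $I(X;\Pi\mid X^{(v)})\le\mathbb E\,\mathrm{KL}(\mathbb P_X\|\mathbb Q)$. There are two circuits for each time, and hence
$$I(X;\Pi\mid X^{(v)})\le2\,\mathbb E\sum_{t\in\mathcal T}\Big(72+\frac{u(t)}2\mathbf 1[v>u(t)/4]\Big). \tag{9}$$

**Step 4: summing over scales.** For every $u\ge0$,
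$$\sum_{v\ge4}\frac1{v^2}\Big(72+\frac u2\mathbf 1[v>u/4]\Big)\le24+4=28.$$
Divide (8) and (9) by $v^2$ and sum over $v_{\min}\le v\le\ell$. We obtain
$$56\,\mathbb E|\mathcal T|\ge\frac s3\sum_{v=v_{\min}}^{\ell}\frac1v\ge\frac S6\ln\frac{\ell+1}{v_{\min}}\ge\frac S6\ln\frac{\log(N/(3S))}{\log(30K)}.$$
The expectation includes the average over $X$, so the bound holds for some signal. ∎

### C.2 Proof of Theorem 3(b)

Let $X^0,X^1,\dots$ be independent copies of $X$, let $\rho=\eta/(sp+\eta)$, and take
$$\mu=(1-sp-\eta)\delta_0+\sum_{j\ge0}\rho^j\nu_{X^j}.$$
The terms with $j\ge1$ have total mass $\eta$, and the atom at $0$ has weight at least $1/2$. So (1) holds, with dominant frequencies given by $X^0$.

Condition on the schedule, which is independent of the signal. Let $Y\in\mathbb R^{2|\mathcal T|}$ list the real and imaginary parts of $y^0(t)-(1-sp-\eta)$ for $t\in\mathcal T$. Its coordinates are bounded by 1. Moreover, $Y=\psi(X^0)+\rho Y'$, where $\psi$ is a fixed function and $Y'$ is a copy of $Y$ independent of $X^0$.

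Let $Z$ be an independent standard Gaussian vector, and put $\mathcal I(\omega)=I(Y;Y+\omega Z)$. The capacity of the Gaussian channel gives $\mathcal I(\omega)\le|\mathcal T|\log(1+\omega^{-2})$. The chain rule gives
$$\mathcal I(\omega)=I(X^0;Y+\omega Z)+\mathcal I(\omega/\rho).$$
Summing over $\omega=\rho,\rho^2,\dots,\rho^k$ yields
$$\frac1k\sum_{j=1}^kI(X^0;Y+\rho^jZ)\le\frac{|\mathcal T|}k\log(1+\rho^{-2k}).$$
Let $k\to\infty$. Mutual information is lower semicontinuous under weak convergence, so $I(X^0;Y)\le2|\mathcal T|\log(1/\rho)$.

The outcomes depend on the signal only through $Y$. Averaging over the schedule and applying Fano's inequality, we obtain
$$s\ell/3\le I(X^0;\Pi)\le2\,\mathbb E|\mathcal T|\log(1/\rho).$$
Since $1/\rho\le Sp/\eta$ and $s\ell=\Omega(S\log(N/S))$, the claim follows. ∎

### C.3 Proof of Corollary 4

For the upper bound, run the coarse stages with $KN$ in place of $N$, and stop after the first stage $k$ with $v_k\le\log K$. Then $v_k>\frac34\log K\ge\max\{v_*,C_*SL/\gamma\}$. So all these stages exist, are short, and have $O(1)$ blocks each.

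Together they use $O(Sk)=O(S\log(\log N/\log K))$ times. By (5), they cost at most $KN$. By Appendix B, with probability at least $2/3$ they locate $\mathcal F$ within $2^{v_k}/(KN)\le1/N$. No gap is needed.

For the lower bound, put $x=\log N/\log K\ge2$. For large $C$, the ratio inside the logarithm in Theorem 3(a) is at least $0.8x\ge\sqrt x$. ∎

## Appendix D. Proof of technical lemmas

With integer times, two frequencies may differ by a fraction with a small denominator. Excluding small prime factors from the dilation prevents such frequencies from colliding.

**Lemma 5 (Random dilation).** *There is an absolute constant $C_1$ with the following property. Let $z\ge2$ and $A\ge z^{u_0}$, and let $a$ be uniform on $\mathcal R(A,z)$. If $\|x\|\ge1/(8A)$ and $s\ge1/z$, then $\Pr[\|ax\|\le s]\le C_1s\log z$.*

*Proof.* We may assume $s<1/8$. By Theorem 5, it suffices to show that at most $50sA$ elements of $\mathcal R(A,z)$ satisfy $\|ax\|\le s$. Dirichlet's approximation theorem gives coprime integers $j,d$ with $1\le d\le4A$ and $|x-j/d|\le1/(4Ad)$. Thus $|ax-aj/d|\le1/(2d)$. There are three cases.

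- If $d=1$, then $\|ax\|=a\|x\|>1/8>s$.
- If $2\le d\le1/(4s)$, then $d\le z$, so $d\nmid a$. Hence $\|ax\|\ge1/(2d)>s$.
- If $d>1/(4s)$, then $\|ax\|\le s$ forces $\|aj/d\|\le3s$. This leaves at most $6sd+1\le10sd$ residue classes modulo $d$. Each contains at most $A/d+1\le5A/d$ integers of $(A,2A]$. ∎

**Lemma 6 (Filters of unit norm).** *The constant $C_3$ can be chosen so that $n=n_S\ge4$ and the following holds. Let $A\ge n^{u_0}$, and let $a$ be uniform on $\mathcal R(A,n)$. Let $X$ be a finite set with $\|x\|\ge1/(8A)$ for all $x\in X$. Except with probability $|X|/(100S)$, we have $\|ax\|>1/n$ for all $x\in X$, and some filter $q$ of degree less than $n$, with $\|q\|_1=1$, vanishes on $aX$.*

*Proof.* By Lemma 5,
$$\mathbb E\min\{n,1/\|ax\|\}\le1+\int_1^n\frac{C_1\log n}{v}\,dv=O(\log^2n).$$
For large $C_3$, this is at most $n/(100S)$. Markov's inequality then gives $\sum_{x\in X}1/\|ax\|<n$, except with probability $|X|/(100S)$.

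Given $\xi\notin\mathbb Z$, put $d=\lceil1/(2\|\xi\|)\rceil\le1/\|\xi\|$. The points $1,e(\xi),\dots,e(d\xi)$ advance around the circle in steps of angle at most $\pi$, through a total angle of at least $\pi$. They therefore lie in no open half-plane bounded by a line through the origin, so some convex combination of them is zero. This gives a filter of degree at most $d$, with nonnegative coefficients, that vanishes at $\xi$.

Multiply these filters over $\xi\in aX$. The product has degree less than $n$, and its coefficients are nonnegative and sum to 1. ∎

**Lemma 7 (Separated frequencies).** *Let $|X|\le S$ and $0\notin X$, and suppose that $X\cup\{0\}$ is $r$-separated. Let $n=n_S$ and $A=4/(nr)\ge n^{u_0}$, and let $a$ be uniform on $\mathcal R(A,n)$. With probability at least $0.99$, we have $\|ax\|>1/n$ for all $x\in X$, and some filter $q$ of degree less than $2n$, with $G(q)\le8$, vanishes on $aX$.*

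*Proof.* Let $X_0=\{x\in X:\|x\|<1/(8A)\}$. The points of $aX_0\cup\{0\}$ have representatives in $(-1/4,1/4)$ and are $4/n$-separated. By Theorem 6, their matrix $F$ satisfies $FF^\dagger\succeq(n/2)I$. Hence the minimum-norm polynomial $q_0$ of degree less than $n$ with $q_0(0)=1$ and $q_0=0$ on $aX_0$ has $\|q_0\|_2^2\le2/n$.

Apply Lemma 6 to $X\setminus X_0$ to obtain $q_1$. Then $q=q_0q_1$ has the required properties. ∎
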